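# Single-letter quantum rate distortion without auxiliary resources: low rates and nearly pure sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unassisted quantum rate distortion function is given in general by a regularized formula. We remove the regularization in two regimes. First, for every finite-dimensional source and distortion observable that satisfy two nondegeneracy conditions, the function equals the least output entropy of a single-copy channel on an interval of low rates. The conditions hold for generic observables when the output dimension is at most the square of the source dimension. Second, for the entanglement fidelity, amplitude damping followed by Schumacher compression is optimal at low rates whenever the largest eigenvalue of the source is simple. It is optimal at every distortion when the source is sufficiently close to pure. These formulas are exact, although we do not compute the thresholds. When the largest eigenvalue is degenerate, we determine only the leading term at low rates. Classical codes attain it, and for the isotropic qubit it is six times the entanglement-assisted rate.

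## I. Introduction

A memoryless quantum source that must be recovered faithfully can be compressed to its von Neumann entropy and no further [1]. Quantum rate distortion theory asks how much lower the rate can be when a fixed average distortion is tolerated. For classical sources, Shannon answered this question with a single-letter formula [2].

Barnum [3] posed the quantum problem, using the entanglement fidelity of each symbol, and bounded the rate from below by a coherent information. Datta, Hsieh and Wilde [4] showed that the optimal rate is a regularized entanglement of purification [5]. Their expression involves an optimization over arbitrarily long blocks, and so does its extension to mixed-state sources [6]. The entanglement of purification is not additive: Chen and Winter gave numerical evidence [7], and proofs appeared in [8], [9].

More is known when the sender (Alice) and the receiver (Bob) have auxiliary resources. Shared entanglement leads to a single-letter formula [4]. With free classical communication, a setting introduced by Devetak and Berger [10], the rate is a regularized entanglement of formation, as shown by Wilde, Datta, Hsieh and Winter [11]. That regularization has recently been removed for maximally mixed sources under the entanglement fidelity [12], and for qubit sources with qubit outputs [13].

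The authors of [11] singled out a single-letter formula for the *unassisted* function as an open problem. They used the two assisted functions as lower bounds on it, but a gap remained. To our knowledge, the unassisted function for the entanglement fidelity has not been evaluated on an interval of positive rates for any finite-dimensional mixed source.

## II. Summary of Results

The simplest unassisted code applies one channel to each copy of the source and then compresses the outputs losslessly. We prove that, under two nondegeneracy conditions, no block code does better at sufficiently low rates (Theorem 9).

For the entanglement fidelity, the conditions say that the largest eigenvalue of the source is simple, and the best channel is amplitude damping. If the source is also sufficiently close to pure, we obtain the entire rate distortion function (Theorem 11).

The formula fails when the largest eigenvalue is degenerate. In that case we show that measuring the source and using a classical code is optimal to leading order at low rates (Theorem 13). This determines the low-rate asymptotics of the isotropic qubit source studied in [11]. We do not determine its exact rate distortion function.

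The main tool is an entropy inequality valid at every blocklength (Theorem 7). To prove it, we filter each copy toward the support of the optimal single-copy state. We then bound a Rényi divergence of order two by comparing it with a weak measurement of the reference, whose statistics no code can change. Finally, a contour integral over complex filter strengths undoes the filter at the cost that the converse allows.

Several ingredients have precedents. Cao and Lu [14] used the tensorization of the same quadratic form for quantum $\chi^2$ divergences. The closest results in method are the recent single-letter formulas for the quantum capacity of low-noise channels [15], [16], which also rest on single-copy comparisons; Schur complements appear in [15]. In the capacity problem the state lies in a tensor power of one fixed subspace. A rate distortion code can leave any such subspace, and our task is to find the price of doing so. The complex filters are modeled on complex hypercontractivity [17]. The proof of Theorem 13 conditions on measured sites as in [18], and tracks the entanglement lost in the measurements as in [12], [13].

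Sections III and IV fix notation and define the problem. Section V proves the entropy inequality, and Section VI derives the single-letter formula. Section VII treats the entanglement fidelity, and Section VIII lists open questions. Two technical lemmas are proved in the appendices.

## III. Notations and Definitions

All systems are finite-dimensional, and $|A|$ is the dimension of $A$. Logarithms are natural, so rates must be divided by $\log 2$ to give qubits. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. Identity factors are omitted, and subscripts on states denote marginals.

The von Neumann entropy is $H$, the binary entropy is $h$, the mutual information is $I$, and the relative entropy is $D(\cdot\|\cdot)$. We use three known inequalities.

**Lemma 1** (Monotonicity in the Rényi order [19]). *For a state $\alpha$ and an operator $\beta>0$,*
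$$D(\alpha\|\beta)\le\log\|\beta^{-1/4}\alpha\beta^{-1/4}\|_2^2 .$$

**Lemma 2** (Gibbs principle with the Golden–Thompson inequality). *For states $\alpha$ and $\beta>0$ and a Hermitian $O$,*
$$\operatorname{Tr}\alpha O\le D(\alpha\|\beta)+\log\operatorname{Tr}\beta e^{O}.$$

**Lemma 3** (See [20]). *Let $\beta=\sum_i s_i|i\rangle\langle i|>0$ be a state, and let $X$ be traceless with $-\beta\le X\le\beta$. Then*
$$D(\beta+X\|\beta)\ge\frac14\sum_{i,j}|X_{ij}|^2\,\frac{\log s_i-\log s_j}{s_i-s_j},$$
*where the quotient is $1/s_i$ if $s_i=s_j$.*

*Proof.* The sum equals $g(\beta)\equiv\int_0^\infty\operatorname{Tr}[(X(\beta+u)^{-1})^2]\,du$. This is decreasing in $\beta$ and homogeneous of degree $-1$. Taylor's formula gives $D(\beta+X\|\beta)=\int_0^1(1-t)\,g(\beta+tX)\,dt$, and $\beta+tX\le2\beta$. ∎

## IV. Quantum Rate Distortion

The source is a state $\rho>0$ on $A$, with purification $\psi_{RA}$, where $|R|=|A|\ge2$. Put $\sigma\equiv\psi_R$. The output system is $B$, with $|B|\ge 2$. Following [11], distortion is measured by an observable $\Delta\ge0$ on $RB$.

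A code consists of an encoding channel $A^n\to W$ and a decoding channel $W\to B^n$. Let $F$ be the environment of the decoder, and let $\xi_{R^nB^nF}$ be the state produced from $\psi^{\otimes n}$. The rate and the distortion are
$$Q=\frac1n\log|W|,\qquad \bar d=\frac1n\sum_{i=1}^n\operatorname{Tr}\Delta\,\xi_{R_iB_i}.$$
The function $R^q(D)$ is the infimum of the asymptotic rates of code sequences with $\limsup\bar d\le D$. Our converses use only two facts about a code:
$$\xi_{R^n}=\sigma^{\otimes n},\qquad nQ\ge H(W)=H(B^nF)_\xi. \tag{1}$$

The outputs $(\mathrm{id}\otimes\mathcal N)(\psi)$ of single-copy channels $\mathcal N$ are exactly the states $\omega_{RB}$ with $\omega_R=\sigma$. Applying such a channel to each copy and then using Schumacher compression gives [4]
$$R^q(D)\le R_1(D)\equiv\min\{H(\omega_B):\ \omega_R=\sigma,\ \operatorname{Tr}\Delta\omega_{RB}\le D\}. \tag{2}$$

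Let $D_0$ be the least eigenvalue of $\hat\Delta\equiv\operatorname{Tr}_R(\sigma\Delta)$, and let $|0\rangle$ be an eigenvector for it. Bob can prepare $|0\rangle$ himself, so both sides of (2) vanish for $D\ge D_0$. Let $B_\perp$ be the orthogonal complement of $|0\rangle$, with orthonormal basis $\{|j\rangle\}_{j\ge1}$.

**Definition 4.** The pair $(\rho,\Delta)$ is *regular* if

1. $D_0$ is a simple eigenvalue of $\hat\Delta$, and
2. the operators $\Delta_{j0}\equiv\langle j|\Delta|0\rangle$ on $R$, for $j\ge1$, are linearly independent.

The $\Delta_{j0}$ lie in the space $\{O:\operatorname{Tr}\sigma O=0\}$, which has dimension $|A|^2-1$. They can be perturbed freely in this space without changing $\hat\Delta$. Hence, for fixed $\rho$ and $|B|\le|A|^2$, the regular observables form an open dense set.

**Example 5.** The entanglement fidelity corresponds to $B=A$ and $\Delta=1-\psi$. Write $|\psi\rangle=\sum_j\sqrt{p_j}\,|jj\rangle$ with $p_0\ge p_1\ge\cdots$. Then
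$$\hat\Delta=1-\rho^2,\qquad D_0=1-p_0^2,\qquad \Delta_{j0}=-\sqrt{p_0p_j}\,|j\rangle\langle0|.$$
The pair is regular if and only if $p_0>p_1$.

## V. An Entropy Inequality for Codes

### A. Test States and Filters

We write operators on $RB=R\oplus RB_\perp$ in blocks labeled $0$ and $\perp$. A linear map $K:R\to RB_\perp$ defines the unitary
$$U=\begin{pmatrix}1&-K^\dagger\\K&1\end{pmatrix}\begin{pmatrix}(1+K^\dagger K)^{-1/2}&0\\0&(1+KK^\dagger)^{-1/2}\end{pmatrix},$$
which maps the first summand onto the graph $\{u\oplus Ku\}$. If a Hermitian $G$ annihilates this graph, then $G=(-K\ \ 1)^\dagger\, G_{\perp\perp}\,(-K\ \ 1)$. Therefore
$$U^\dagger GU=0\oplus(1+KK^\dagger)^{1/2}\,G_{\perp\perp}\,(1+KK^\dagger)^{1/2}. \tag{3}$$

A *test state* is a state $\omega_{RB}=U(\tau\oplus0)U^\dagger$ whose marginals are $\omega_R=\sigma$ and $\omega_B=q_0\oplus\omega_\perp>0$. Put $y\equiv\|\omega_\perp\|^{1/2}$. Throughout this section we assume that
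$$\|\omega_\perp^{-1/2}K\|\le C_0. \tag{4}$$
Unless stated otherwise, constants depend only on $C_0$, $|R|$ and $|B|$.

For a vector $\chi$ on $R^NB^NFE$, define
$$\|\chi\|_\omega\equiv\big\|(\omega_B^{-1/4})^{\otimes N}\,\chi_{B^NF}\,(\omega_B^{-1/4})^{\otimes N}\big\|_2^{1/2}.$$
This is a norm, since it is the Schatten 4-norm of the coefficient matrix of $(\omega_B^{-1/4})^{\otimes N}\chi$ across the cut $B^NF:R^NE$.

Call an operator $V$ on $RB$ *admissible* if $\|V^{\otimes N}\chi\|_\omega\le1$ for all $N$, all systems $F,E$, and all unit vectors $\chi$ with $\chi_{R^N}=\sigma^{\otimes N}$. The following criterion is proved in Appendix A.

**Lemma 6.** *There is a constant $C_1\ge1$ with the following property. For an operator $v$ on $RB_\perp$, put*
$$w=\omega_\perp^{-1/4}v,\qquad \bar w=\operatorname{Tr}_R(\tau w),\qquad \tilde w=w-1_R\otimes\bar w.$$
*Then $U(1\oplus v)U^\dagger$ is admissible provided that*
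$$v^\dagger v\ge C_1\omega_\perp\qquad\text{and}\qquad\|\bar w\|+C_1\big(\|\tilde w\|^2+y\big)\le1. \tag{5}$$

### B. The Inequality

**Theorem 7.** *There is a constant $\varepsilon>0$ such that the following holds. Let a test state satisfy (4), and suppose that*

- *(a) $-\log\omega_\perp=\Lambda'+\Lambda''$ for commuting operators on $B_\perp$ with $\Lambda'\ge0$ and $2\le\Lambda''\le C_0$;*
- *(b) $Z$ is a Hermitian operator on $RB_\perp$ that commutes with $\Lambda'$, with $\|Z\|\le C_0$ and $\operatorname{Tr}_R(\tau Z)\ge1$;*
- *(c) $\mu$ is a number with $y/\varepsilon\le\mu\le\varepsilon$.*

*Put $G_0\equiv U\big(0\oplus(-\log\omega_\perp+\mu Z)\big)U^\dagger$. Then every state $\xi_{R^nB^nF}$ with $\xi_{R^n}=\sigma^{\otimes n}$ satisfies*
$$H(B^nF)_\xi\ge\sum_{i=1}^n\operatorname{Tr}\xi_{R_iB_i}(-\log\omega_B-G_0). \tag{6}$$

*Proof.* Subtracting the positive operator $\operatorname{Tr}_R(\tau Z)-1$ from $Z$ only strengthens (6), and it preserves commutation with $\Lambda'$. So we may assume that $\operatorname{Tr}_R(\tau Z)=1$ and $\|Z\|\le2C_0$. For small $\varepsilon$ we then have $1\le\Lambda''+\mu Z\le C_0+1$. Split $G_0$ into the commuting positive operators
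$$G'=U(0\oplus\Lambda')U^\dagger,\qquad G''=U\big(0\oplus(\Lambda''+\mu Z)\big)U^\dagger.$$

Fix a constant $\alpha_1\ge1$ such that $b\equiv e^{C_0/4-\alpha_1}$ satisfies $b+4C_1b^2\le1/2$. Put $\varsigma=\mu/(20C_0)$, and let $\Gamma$ be the contour
$$s=\alpha(\phi)+i\phi,\qquad\alpha(\phi)=\min\Big\{\tfrac14-\varsigma+\tfrac14\varsigma\phi^2,\ \alpha_1\Big\},\qquad\phi\in\mathbb R.$$
For small $\varepsilon$ we have $\alpha\ge1/5$ and $\varsigma\alpha_1\le1/2$.

*Step 1: the filter $e^{-s'G'-sG''}$ is admissible when $\operatorname{Re}s'=1/4$ and $s\in\Gamma$.* We apply Lemma 6 with $v=e^{-s'\Lambda'}e^{-s(\Lambda''+\mu Z)}$. For a constant $c>0$,
$$v^\dagger v\ge c\,e^{-\Lambda'/2}\ge c\,\omega_\perp^{1/2}\ge c\,\omega_\perp/y .$$
This gives the first condition in (5) for small $\varepsilon$.

Up to a unitary on $B_\perp$ acting from the left, which affects neither $\|\bar w\|$ nor $\|\tilde w\|$,
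$$w=e^{\Lambda''/4}e^{-s(\Lambda''+\mu Z)}.$$
Where $\alpha=\alpha_1$ we have $\|w\|\le b$. Hence $\|\bar w\|\le b$ and $\|\tilde w\|\le2b$, and the second condition in (5) holds.

On the parabolic part of $\Gamma$, put $\tilde Z=Z-1$ and write
$$w=e^{(1/4-s)\Lambda''-s\mu}\,P_s,\qquad P_s\equiv e^{s\Lambda''}e^{-s(\Lambda''+\mu\tilde Z)}.$$
The first factor acts only on $B_\perp$. Its norm is at most
$$\exp\big(\varsigma C_0-\tfrac12\varsigma\phi^2-\tfrac15\mu\big)\le e^{-c\mu(1+\phi^2)}.$$
The second factor satisfies
$$P_s=1-\mu\int_0^se^{u\Lambda''}\tilde Ze^{-u\Lambda''}P_u\,du.$$
The integrand is uniformly bounded on the strip $0\le\operatorname{Re}u\le\alpha_1$, so $\|P_s-1\|\le C\mu|s|$ there. Since $\operatorname{Tr}_R(\tau\tilde Z)=0$, inserting this bound into the integral gives $\|\operatorname{Tr}_R(\tau P_s)-1\|\le C\mu^2|s|^2$. Therefore
$$\|\bar w\|+C_1\|\tilde w\|^2\le e^{-c\mu(1+\phi^2)}\big(1+C\mu^2(1+\phi^2)\big)\le e^{-c\mu/2}\le1-C_1y,$$
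where the last two inequalities use (c) with $\varepsilon$ small. This proves (5).

*Step 2: undoing the filter.* Purify $\xi$ and let $\Psi=|\xi\rangle^{\otimes m}$, a vector with $N=mn$ sites. Let $\mathbf G'$ and $\mathbf G''$ be the sums of $G'$ and $G''$ over all sites. Denote their expectations in $\Psi$ by $mg'$ and $mg''$. Fix $\gamma>0$, and put $\kappa'=m(g'+\gamma)$ and $\kappa''=m(g''+\gamma)$.

Let $f_{\kappa,a}(x)$ be the probability that a Gaussian variable with mean $\kappa$ and variance $a\kappa$ exceeds $x$. Laplace inversion gives
$$f_{\kappa,a}(x)=\frac1{2\pi i}\int e^{\kappa(s+as^2/2)}\,e^{-sx}\,\frac{ds}s \tag{7}$$
along any vertical line in the right half-plane. By Cauchy's theorem, (7) also holds along $\Gamma$. Define
$$\chi\equiv f_{\kappa',\gamma}(\mathbf G')\,f_{\kappa'',\varsigma}(\mathbf G'')\,\Psi.$$
The variances of $\mathbf G'$ and $\mathbf G''$ in $\Psi$ are $O(m)$, so $\|\chi-\Psi\|\to0$ as $m\to\infty$.

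Use (7) on the line $s'=1/4+i\phi'$ for the first factor, and on $\Gamma$ for the second. This expresses $\chi$ as an integral of the vectors $(e^{-s'G'-sG''})^{\otimes N}\Psi$. By Step 1, each of them has $\|\cdot\|_\omega\le1$. The weights obey
$$\operatorname{Re}\big(s'+\tfrac12\gamma s'^2\big)\le\tfrac14(1+\gamma)-\tfrac12\gamma\phi'^2,\qquad
\operatorname{Re}\big(s+\tfrac12\varsigma s^2\big)\le\tfrac14-\tfrac18\varsigma\phi^2.$$
To check the second bound, put $\beta=\varsigma\phi^2/4$. The left side is $\alpha+\varsigma\alpha^2/2-2\beta$, where $\alpha\le\frac14-\varsigma+\beta$ and $\alpha^2\le1+2\alpha_1\beta$.

For large $m$, the triangle inequality now gives
$$\|\chi\|_\omega\le C'\exp\Big(\tfrac14\big[(1+\gamma)\kappa'+\kappa''\big]\Big),$$
where $C'$ depends on $\gamma$ and $\varsigma$ but not on $m$. By Lemma 1, the normalized vector $\hat\chi=\chi/\|\chi\|$ satisfies
$$D\big(\hat\chi_{B^NF^m}\,\big\|\,\omega_B^{\otimes N}\otimes1\big)\le(1+\gamma)\kappa'+\kappa''+O(1).$$
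Divide by $m$ and let $m\to\infty$. By Fannes' inequality and the boundedness of $\log\omega_B$, the left side tends to $-H(B^nF)_\xi-\sum_i\operatorname{Tr}\xi_{B_i}\log\omega_B$. As $\gamma\to0$, the right side tends to $g'+g''=\sum_i\operatorname{Tr}\xi_{R_iB_i}G_0$. ∎

Theorem 7 turns a single-copy Lagrange condition into a converse for all codes.

**Corollary 8.** *In the setting of Theorem 7, suppose that there are a number $\lambda\ge0$ and a Hermitian $L$ on $R$ such that*
$$G\equiv-\log\omega_B+\lambda\Delta-L$$
*satisfies $G\ge G_0$ and $\operatorname{Tr}G\omega_{RB}=0$. Put $D=\operatorname{Tr}\Delta\omega_{RB}$. Then every code obeys*
$$Q+\lambda\bar d\ge H(\omega_B)+\lambda D,$$
*and $R^q(D)=R_1(D)=H(\omega_B)$.*

*Proof.* We have $-\log\omega_B-G_0\ge L-\lambda\Delta$, so (1) and (6) give $Q\ge\operatorname{Tr}\sigma L-\lambda\bar d$. The condition $\operatorname{Tr}G\omega_{RB}=0$ says that $\operatorname{Tr}\sigma L=H(\omega_B)+\lambda D$. Together with (2), this gives $H(\omega_B)\le R^q(D)\le R_1(D)\le H(\omega_B)$. ∎

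## VI. A Single-Letter Formula at Low Rates

**Theorem 9.** *For every regular pair $(\rho,\Delta)$ there is $D_1<D_0$ such that*
$$R^q(D)=\min\big\{H(\mathcal N(\rho)):\ \operatorname{Tr}\big[\Delta\,(\mathrm{id}\otimes\mathcal N)(\psi)\big]\le D\big\}\qquad\text{for all }D\ge D_1,$$
*where $\mathcal N$ ranges over channels from $A$ to $B$. Moreover, as $\delta\downarrow0$,*
$$R^q(D_0-\delta)=(1+o(1))\,\frac{\delta^2}{2\Sigma}\log\frac1\delta,\qquad \Sigma\equiv\sum_{j\ge1}\operatorname{Tr}\Delta_{j0}\,\sigma\,\Delta_{j0}^\dagger .$$

*Proof.* Achievability is (2). For the converse, we construct a continuous family of test states to which Corollary 8 applies.

For $\zeta\in B_\perp$, let $u_\zeta=\exp(|\zeta\rangle\langle0|-|0\rangle\langle\zeta|)$ and $\Delta^\zeta=u_\zeta^\dagger\Delta u_\zeta$. Replacing $\Delta$ by $\Delta^\zeta$ changes neither $R^q$ nor $R_1$.

Take three small real parameters $r,\lambda,t$. The unknowns are Hermitian operators $\nu$ and $L$ on $R$, a vector $\zeta\in B_\perp$, and an operator $\Omega>0$ on $B_\perp$. Put
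$$\hat K\equiv-\big[1+t\big(\lambda\Delta^\zeta_{\perp\perp}-L-\log\Omega\big)\big]^{-1}\Delta^\zeta_{\perp0},$$
and consider the equations
$$\begin{aligned}
\nu+r^2\operatorname{Tr}_{B}(\hat K\nu\hat K^\dagger)&=\sigma,\\
L+\log\operatorname{Tr}\nu-\lambda\Delta^\zeta_{00}-\lambda r\,\Delta^\zeta_{0\perp}\hat K&=0,\\
\operatorname{Tr}_R(\hat K\nu)&=0,\\
\Omega-\operatorname{Tr}_R(\hat K\nu\hat K^\dagger)&=0.
\end{aligned} \tag{8}$$
The operator $\Delta^\zeta_{0\perp}\hat K$ is Hermitian. So the four equations take values in the real vector spaces of $\nu$, $L$, $\zeta$ and $\Omega$, respectively.

At $r=\lambda=t=0$, a solution is $(\sigma,0,0,\Omega_0)$ with $\Omega_0=\operatorname{Tr}_R(\Delta_{\perp0}\sigma\Delta_{0\perp})$. This is a Gram matrix of the $\Delta_{j0}$, so $\Omega_0>0$ by regularity, and $\operatorname{Tr}\Omega_0=\Sigma$.

The Jacobian at this point is block triangular in the order $\nu,L,\zeta,\Omega$. Its diagonal blocks are identities, except for $\zeta\mapsto-(\hat\Delta_{\perp\perp}-D_0)\zeta$. By regularity, $\hat\Delta_{\perp\perp}-D_0\ge g$ for some $g>0$. The implicit function theorem therefore gives a smooth solution near the origin. When $r=\lambda=0$, the equations force $\nu=\sigma$, $L=0$ and $\zeta=0$ for every small $t$. Hence $\zeta=O(|r|+|\lambda|)$.

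Now take $r>0$ small and set
$$t=1/\log r^{-2},\qquad\lambda=r\log r^{-2},\qquad K=r\hat K,\qquad
\omega_{RB}=\begin{pmatrix}1\\K\end{pmatrix}\nu\begin{pmatrix}1\\K\end{pmatrix}^{\!\dagger}.$$
By the first, third and fourth equations in (8), this is a test state with $\omega_\perp=r^2\Omega$. It satisfies (4) uniformly in $r$, and $y=O(r)$.

Let $G=-\log\omega_B+\lambda\Delta^\zeta-L$. The definition of $\hat K$ says that $G_{\perp0}+G_{\perp\perp}K=0$. The second equation in (8) says that $G_{00}+G_{0\perp}K=0$. Thus $G$ annihilates the graph of $K$. Since $L=\lambda\Delta_{00}+o(\lambda)$ and $\|K\|^2\|G_{\perp\perp}\|=o(\lambda)$, identity (3) gives
$$U^\dagger GU=0\oplus\big(-\log\omega_\perp+\lambda(\Delta_{\perp\perp}-\Delta_{00}\otimes1)+o(\lambda)\big). \tag{9}$$

As $r\to0$ we have $\tau\to\sigma$, and
$$\operatorname{Tr}_R\big[\sigma(\Delta_{\perp\perp}-\Delta_{00}\otimes1)\big]=\hat\Delta_{\perp\perp}-D_0\ge g.$$
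So $G$ has the form $G_0$, with $\mu=\lambda g/2$ and a uniformly bounded $Z$ such that $\operatorname{Tr}_R(\tau Z)\ge1$. For a large constant $a$, take $\Lambda''=a-\log\Omega$ and the scalar $\Lambda'=\log r^{-2}-a$. Conditions (a) and (b) of Theorem 7 then hold. Condition (c) holds for small $r$, because $\mu\to0$ and $y/\mu=O(1/\log r^{-1})\to0$.

Corollary 8 now shows that $R^q=R_1=H(\omega_B)$ at the distortion $D(r)=\operatorname{Tr}\Delta^\zeta\omega_{RB}$, for all $r$ in some interval $(0,r_1]$. Since $\operatorname{Tr}\sigma\Delta^\zeta_{00}=D_0+O(|\zeta|^2)=D_0+o(r)$, we have
$$D(r)=D_0-2\Sigma r+o(r),\qquad H(\omega_B)=(1+o(1))\,\Sigma\, r^2\log r^{-2}.$$
Take $r_1$ small enough that $D_1\equiv D(r_1)<D_0$. By continuity, $D(r)$ takes every value in $[D_1,D_0)$. Both claims follow. ∎

**Remark 10.** Whenever Corollary 8 applies, it also determines part of the trade-off with rate-limited entanglement. If Bob holds a share $T$ of an entangled state with $\log|T|\le nE$, then $H(B^nF)\le n(Q+E)$, so $Q\ge R^q(D)-E$. By [11, Theorem 9], this rate is achievable for $0\le E\le H(B)_\omega-\frac12I(R;B)_\omega$.

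## VII. The Entanglement Fidelity

In this section $\Delta=1-\psi$, and we use the notation of Example 5.

### A. Sources with a Simple Largest Eigenvalue

**Theorem 11.** *Suppose that $p_0>p_1$. Consider the formula*
$$R^q(D)=\min\Big\{H(q):\ q_j\le p_j\ \text{for } j\ge1,\ \ p_0+\sum_{j\ge1}\sqrt{p_jq_j}\ge\sqrt{1-D}\Big\}, \tag{10}$$
*where $q$ ranges over probability vectors.*

1. *There is $D_1<1-p_0^2$, depending on the source, such that (10) holds for all $D\in[D_1,1]$.*
2. *There is $p_*>0$, depending only on $|A|$, such that (10) holds for all $D\in[0,1]$ whenever $p_0\ge1-p_*$.*

*Proof.* For achievability, use the amplitude damping channel with Kraus operators
$$|0\rangle\langle0|+\sum_{j\ge1}\sqrt{q_j/p_j}\,|j\rangle\langle j|\qquad\text{and}\qquad\sqrt{1-q_j/p_j}\,|0\rangle\langle j|\quad(j\ge1).$$
It produces the state
$$\omega_{RB}=|\varphi\rangle\langle\varphi|+\sum_{j\ge1}(p_j-q_j)|j0\rangle\langle j0|,\qquad|\varphi\rangle=\sqrt{p_0}\,|00\rangle+\sum_{j\ge1}\sqrt{q_j}\,|jj\rangle.$$
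Here $\omega_B=\operatorname{diag}(q)$, and the entanglement fidelity is $(p_0+\sum_{j\ge1}\sqrt{p_jq_j})^2$. Now apply (2).

For the converse, let $0<D<D_0$ and let $q$ be a minimizer in (10). The constraints are linear in the variables $\sqrt{q_j}$, $j\ge1$. In these variables $H(q)$ has the continuous partial derivatives $2\sqrt{q_j}\log(q_0/q_j)$, which vanish at $q_j=0$ and are positive otherwise.

It follows that the fidelity constraint is tight, that its Kuhn–Tucker multiplier $2\theta$ is positive, and that every $q_j$ is positive. The Kuhn–Tucker conditions read
$$\log(q_0/q_j)+\ell_j=\theta\sqrt{p_j/q_j},\qquad\ell_j\ge0,\qquad\ell_j(p_j-q_j)=0. \tag{11}$$

The state $\omega_{RB}$ is a test state with $K=\sum_{j\ge1}\sqrt{q_j/p_0}\,|jj\rangle\langle0|$ and $y=\max_{j\ge1}\sqrt{q_j}$. It satisfies (4), because $\|\omega_\perp^{-1/2}K\|^2=(|A|-1)/p_0\le|A|^2$.

Put $\lambda=\theta/\sqrt{1-D}$, and choose $L$ so that
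$$G=-\log(\omega_B/q_0)+\theta\,|0\rangle\langle0|_R+\sum_{j\ge1}\ell_j|j\rangle\langle j|_R-\lambda\psi.$$
By (11), $G|\varphi\rangle=0$ and $G|j0\rangle=\ell_j|j0\rangle$. Hence $\operatorname{Tr}G\omega_{RB}=0$. Also, $G-\sum_j\ell_j|j0\rangle\langle j0|$ annihilates the graph of $K$, so (3) holds for $G$ with "$\ge$" in place of equality.

*Part 1.* Fix the source and let $D\uparrow D_0$. Then $y\to0$, so eventually all $\ell_j$ vanish. By (11), the numbers $\sqrt{q_j}\log(q_0/q_j)$ are within constant factors of each other. So are the $q_j$, because $x^{1/4}\log(q_0/x)$ is increasing for small $x$. Thus $\omega_\perp/y^2$ is bounded above and below, and $\lambda$ is of order $y\log(1/y)$.

Since $\theta=\lambda p_0+o(\lambda)$, equation (9) holds for this $G$. The hypotheses of Corollary 8 follow as in the proof of Theorem 9.

*Part 2.* Put $p=1-p_0$ and $\mu=p^{-1/4}y\log(1/y)$. In this part, constants depend only on $|A|$, and $p$ is small. Since $y\le\sqrt p$, both $\mu$ and $y/\mu$ tend to zero with $p$, uniformly in $D$. Applying (11) to the largest $q_j$ with $j\ge 1$ gives
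$$\theta\ge p^{-1/2}y\log(q_0/y^2)\ge3\mu.$$

We have $\lambda\le2\theta$ and $\psi_{\perp\perp}\le|A|\sum_{j\ge1}p_j|jj\rangle\langle jj|$. These bound $G_{\perp\perp}$ from below by a diagonal operator. By (11), its entry at $|jj\rangle$ is
$$\theta\sqrt{p_j/q_j}\,\big(1-2|A|\sqrt{p_jq_j}\big)\ge\log(q_0/q_j)-O\big(\sqrt p\,y\log(1/y)\big).$$
Its entry at $|0j\rangle$ is $\log(q_0/q_j)+\theta$, and every other entry at $|ij\rangle$ is at least $\log(q_0/q_j)$. Since $\log q_0=O(y^2)$, for small $p$ we obtain
$$G_{\perp\perp}\ge-\log\omega_\perp+3\mu\,|0\rangle\langle0|_R-\mu/2.$$

We have $\|K\|=O(y)$ and $\|(\log\omega_\perp)K\|=O(y\log(1/y))$. So conjugation by $(1+KK^\dagger)^{1/2}$ changes the right side by $O(y^2\log(1/y))$, which is at most $\mu/2$. Thus $G\ge G_0$ with $Z=3|0\rangle\langle0|_R-1$.

This $Z$ acts only on $R$, and $\operatorname{Tr}_R(\tau Z)\ge3p_0-1\ge1$. Take $\Lambda''=2$ and $\Lambda'=-\log\omega_\perp-2$. Corollary 8 then proves (10) for $0<D<D_0$.

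Both sides of (10) vanish for $D\ge D_0$. Finally, $R^q(0)\ge R^q(D)$ for every $D>0$, and the minimum in (10) tends to $H(\rho)$ as $D\downarrow0$. This gives the case $D=0$. ∎

For a qubit source with eigenvalues $1-p$ and $p<1/2$, formula (10) becomes
$$R^q(D)=h\!\left(\frac{\big(\sqrt{1-D}-1+p\big)^2}{p}\right),\qquad D\le2p-p^2.$$
This holds near $D=2p-p^2$ for every such $p$, and down to $D=0$ when $p\le p_*$.

Neither lower bound used in [11] gives this result. The classically assisted function already vanishes at $D=2p(1-p)$ [13]. The entanglement-assisted function is at most $\frac12[h(p)+h(q_1)-h(p-q_1)]$, which is strictly less than $h(q_1)$ for $0<q_1<p$.

### B. Degenerate Sources and the Isotropic Qubit

Fix informationally complete measurements with rank-one elements on $R$ and on $B$, and call their outcomes $X$ and $Y$. The next lemma says that a correlation of size $c$ between $R$ and $B$ costs much more than $c^2$ in entanglement when $c$ is small. It is proved in Appendix B.

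**Lemma 12.** *For a pure state $\chi_{REBF}$, let $J=H(BF)-H(F|XY)$. Then $J\ge0$, and for every $T\ge1$,*
$$\|\chi_{RB}-\chi_R\otimes\chi_B\|_1\le C\big(e^{T/2}J+\sqrt{J/T}\big),$$
*where $C$ depends only on the two measurements.*

**Theorem 13.** *If the largest eigenvalue $p_0$ of the source has multiplicity $k\ge2$, then as $\delta\downarrow0$,*
$$R^q(1-p_0^2-\delta)=(1+o(1))\,\frac{\delta^2}{2\Sigma_k},\qquad\Sigma_k\equiv p_0^3\Big(1-\frac1k\Big).$$
*Codes that send only classical messages attain this leading term.*

*Proof.* For achievability, Alice measures each copy in the eigenbasis of $\rho$ and obtains a letter $a$. She uses a classical rate distortion code with reproduction letters $b\in\{0,\dots,k-1\}$, and Bob prepares $|b\rangle$. The entanglement fidelity is $p_0\Pr[a=b]$.

Take $b$ uniform. Let $\Pr[a|b]=p_0+\eta(1_{a=b}-1/k)$ for $a<k$, and $\Pr[a|b]=p_a$ otherwise. Then $\delta=p_0\eta(1-1/k)$, and the mutual information is $(1+o(1))\,\eta^2(1-1/k)/(2p_0)$. Shannon's theorem [2] gives the stated rate.

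For the converse, take a code of rate at most $Q$, where $Q>0$ is small, and purify $\xi$ by a system $E$. Measure the pairs $R_iB_i$ in order, and let $S_i$ denote the outcomes on the earlier pairs. Given $S_i$, the state of $R_{\ge i}E\,B_{\ge i}F$ is pure. The expected values of the quantities $J$ in Lemma 12 telescope, and by (1) their sum is at most $nQ$.

Choose $i$ uniformly at random, and let $\alpha$ and $\beta$ be the states of $R_i$ and $B_i$ given $S_i$. Lemma 12 with $T=\frac12\log(1/Q)$ and Jensen's inequality give
$$1-\bar d\le\mathbb E\operatorname{Tr}\big(\alpha\,\sigma^{1/2}\beta^{\mathsf T}\sigma^{1/2}\big)+o(\sqrt Q), \tag{12}$$
uniformly in the code. We have $\mathbb E\alpha=\sigma$. Since the $R_i$ are independent, data processing and the chain rule give
$$n\,\mathbb ED(\alpha\|\sigma)=\sum_iI(R_i;S_i)\le\sum_iI(R_i;R_{<i}Y^n)=I(R^n;Y^n)\le H(R^nE)\le nQ.$$

Let $P$ project onto the top eigenspace. Put $O=\sigma^{1/2}\beta^{\mathsf T}\sigma^{1/2}-p_0P/k$ and $u=\operatorname{Tr}(1-P)\beta$. The expectation in (12) equals $p_0^2+\mathbb E\operatorname{Tr}\alpha O$. For some $g>0$ depending only on the source,
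$$\operatorname{Tr}\sigma O\le-gu,\qquad\operatorname{Tr}\sigma O^2\le p_0\operatorname{Tr}O^2\le p_0^3\Big(1-\frac{2(1-u)}k+\frac1k\Big)\le\Sigma_k+u.$$
For small $t>0$, Lemma 2 applied to $tO$ therefore gives
$$t\,\mathbb E\operatorname{Tr}\alpha O\le Q+\tfrac12\Sigma_kt^2+Ct^3.$$
With $t=\sqrt{2Q/\Sigma_k}$, this yields $1-\bar d\le p_0^2+(1+o(1))\sqrt{2\Sigma_kQ}$, which is the converse. ∎

For the isotropic qubit, Theorem 13 gives $R^q(\frac34-\delta)\sim8\delta^2$. The entanglement-assisted function of [11, Theorem 11] is asymptotic to $\frac43\delta^2$, and the classically assisted function is zero in this range. Shared entanglement therefore saves a factor that tends to six.

Theorem 13 also shows that the first condition of Definition 4 cannot be dropped from Theorem 9. Suppose that $\omega_R=\sigma$ and that $\omega_B$ has largest eigenvalue $1-u$. Then $\omega_{RB}$ is within $O(\sqrt u)$ of a product state with reference marginal $\sigma$, so its distortion is at least $D_0-O(\sqrt u)$. Hence $R_1(D_0-\delta)\ge c\,\delta^2\log(1/\delta)$. For a degenerate source and small $\delta$, this exceeds $R^q(D_0-\delta)$.

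## VIII. Conclusion

For regular pairs, the unassisted quantum rate distortion function is a single-copy minimum of output entropy on an interval of low rates. For the entanglement fidelity and sufficiently pure sources, amplitude damping gives the whole function.

Two questions remain. Our estimates give no useful numerical values for $D_1$ or $p_*$, and it would be valuable to locate the point at which amplitude damping stops being optimal. The exact function of the isotropic qubit is also open. Theorem 7 needs a margin $\mu$ much larger than $y$. The spectral gap of $\hat\Delta$ supplies that margin, and an isotropic source has no such gap.

## Appendix A: Proof of Lemma 6

The constants below do not depend on $C_1$, which we take sufficiently large at the end. Condition (5) gives $y\le1/C_1$ and $\|w\|\le2$, so $v^\dagger v\le4y$. By (4) we have $\|K\|=O(y)$, $U=1+O(y)$ and $\tau=\sigma+O(y)$. We also use the representation
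$$(1+KK^\dagger)^{-1/2}=1+K\,\Xi\,K^\dagger,\qquad\|\Xi\|\le1. \tag{13}$$

*A weak measurement of the reference.* Let $\{E_a\}$ be a Hermitian orthonormal basis of the operators on $R$. For a uniformly random $x=(a,\pm)$, put
$$M_x=1\pm\tfrac14\big(E_a-\operatorname{Tr}\sigma E_a\big).$$
Then $\frac12\le M_x\le\frac32$, $\mathbb EM_x=1$ and $\operatorname{Tr}\sigma M_x=1$. For any operator $X$ on $RB$, with $\bar X\equiv\operatorname{Tr}_RX$, Parseval's identity gives
$$\mathbb E\|\operatorname{Tr}_RM_xX\|_2^2=\|\bar X\|_2^2+\frac1{16|R|^2}\|X-\sigma\otimes\bar X\|_2^2. \tag{14}$$

*Completely positive maps dominated by the measurement.* Let $M_x'=U^\dagger M_xU$, and take the block Cholesky factorization
$$M'_x-(0\oplus4y)=N_x^\dagger N_x,\qquad N_x=\begin{pmatrix}a_x&b_x\\0&c_x\end{pmatrix},\qquad a_x,c_x>0.$$
Then $N_x=M_x^{1/2}+O(y)$, and
$$b_x=a_x^{-1}(1+K^\dagger K)^{-1/2}\,(K^\dagger M_x-M_xK^\dagger)\,(1+KK^\dagger)^{-1/2}.$$
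The operator $M_x$ commutes with $\omega_\perp$. So (4) and (13) show that $\|b_x\omega_\perp^{-1/2}\|=O(1)$, that is, $b_x^\dagger b_x\le C\omega_\perp$.

By the first condition in (5), the operator $\Theta\equiv v^\dagger v-\mathbb E\,b_x^\dagger b_x$ satisfies $0\le\Theta\le4y$. The maps
$$\mathcal M_x(X)\equiv\operatorname{Tr}_R(N_xXN_x^\dagger)+\operatorname{Tr}\big[(0\oplus\Theta)X\big]\,|0\rangle\langle0|$$
are therefore completely positive. With $X_*\equiv\tau\oplus0$, they satisfy
$$\mathcal M_x^\dagger(1)\le M_x',\qquad\mathcal M_x(X_*)=|0\rangle\langle0|,\qquad\mathbb E\,\mathcal M_x^\dagger(|0\rangle\langle0|)=1\oplus v^\dagger v. \tag{15}$$
The second relation uses $\operatorname{Tr}M_x'X_*=\operatorname{Tr}\sigma M_x=1$, and the third uses $\mathbb EM_x'=1$.

*The single-copy comparison.* Put $T=\omega_B^{-1/4}U(1\oplus v)$ and $\mathcal S(X)=\operatorname{Tr}_R(TXT^\dagger)$. We claim that
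$$\|\mathcal S(X)\|_2^2\le\mathbb E\|\mathcal M_x(X)\|_2^2\qquad\text{for all operators }X. \tag{16}$$

Since $\mathcal S(X_*)=\omega_B^{1/2}$, relations (15) give
$$\langle\mathcal S(X_*),\mathcal S(X)\rangle=\operatorname{Tr}\big[(1\oplus v^\dagger v)X\big]=\mathbb E\langle\mathcal M_x(X_*),\mathcal M_x(X)\rangle$$
for the Hilbert–Schmidt inner product. Adding a multiple of $X_*$ to $X$ therefore does not change the difference between the two sides of (16). So we may assume that $\langle0|\bar X|0\rangle=0$.

Write $X=\tau\otimes\bar X+\tilde X$, so that $\operatorname{Tr}_R\tilde X=0$. We have $\mathcal M_x(X)=\operatorname{Tr}_RM_xX+O(y\|X\|_2)$. For small $y$, identity (14) then yields
$$\mathbb E\|\mathcal M_x(X)\|_2^2\ge(1-Cy)\|\bar X\|_2^2+\frac1{32|R|^2}\|\tilde X\|_2^2. \tag{17}$$

Next, let $K'=\omega_\perp^{-1/4}K$, so that $\|K'\|\le C_0\sqrt y$. By (13),
$$T=\begin{pmatrix}1&0\\K'&w\end{pmatrix}+O(y).$$
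The $\perp0$ block of $\omega_B$ vanishes, which means that
$$\operatorname{Tr}_R\big[K(1+K^\dagger K)^{-1/2}\,\tau\,(1+K^\dagger K)^{-1/2}\big]=0.$$
Multiplying by $\omega_\perp^{-1/4}$ gives $\operatorname{Tr}_R(K'\tau)=O(y)$.

Put $\eta^2=\|\tilde w\|^2+y$, and split $T=1_R\otimes\bar T+\tilde T$ with $\bar T=\operatorname{Tr}_R(\tau T)$. Then
$$\bar T=(1\oplus\bar w)+O(y),\qquad\|\tilde T\|=O(\eta),\qquad\operatorname{Tr}_R(\tau\tilde T)=0.$$
In $\mathcal S(\tau\otimes\bar X)$, the terms linear in $\tilde T$ vanish. In $\mathcal S(\tilde X)$, the term without $\tilde T$ vanishes. Using $\langle0|\bar X|0\rangle=0$ and $\|\bar w\|\le1$, we get
$$\|\mathcal S(X)\|_2\le(\|\bar w\|+C\eta^2)\|\bar X\|_2+C\eta\|\tilde X\|_2.$$
By (17) and the Cauchy–Schwarz inequality,
$$\|\mathcal S(X)\|_2^2\le\left[\frac{(\|\bar w\|+C\eta^2)^2}{1-Cy}+32|R|^2C^2\eta^2\right]\mathbb E\|\mathcal M_x(X)\|_2^2.$$
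The bracket is at most $\|\bar w\|+C'\eta^2$ for a constant $C'$. Taking $C_1\ge C'$ and using (5) proves (16).

*Many copies.* Inequality (16) says that $\mathcal S$ is the map $X\mapsto(\mathcal M_x(X))_x$ followed by a contraction between Hilbert spaces. Tensor products of such contractions are contractions. Hence
$$\|(\mathcal S^{\otimes N}\otimes\mathrm{id}_F)(X)\|_2^2\le\mathbb E\,\|(\mathcal M_{x_1}\otimes\cdots\otimes\mathcal M_{x_N}\otimes\mathrm{id}_F)(X)\|_2^2,$$
where the $x_i$ are independent.

Take $X=(U^\dagger)^{\otimes N}\chi_{R^NB^NF}\,U^{\otimes N}$. The left side is then $\|V^{\otimes N}\chi\|_\omega^4$ for $V=U(1\oplus v)U^\dagger$. Each operator on the right is positive, so its Hilbert–Schmidt norm is at most its trace. By (15), that trace is at most
$$\operatorname{Tr}\big[(M_{x_1}\otimes\cdots\otimes M_{x_N})\,\sigma^{\otimes N}\big]=1.$$
Thus $V$ is admissible. ∎

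## Appendix B: Proof of Lemma 12

Rank-one measurements leave the unmeasured systems in a pure state. Thus $H(F|XY)\le H(F|Y)=H(RE|Y)$, and likewise $H(F|XY)=H(E|XY)\le H(BF|X)$. Since $H(BF)=H(RE)$, it follows that
$$J\ge I(Y;RE)\qquad\text{and}\qquad J\ge I(X;BF).$$

Let $a$ on $R$ and $b$ on $B$ be Hermitian, with norm at most one and mean zero in $\chi$. By equivalence of norms on $RB$, it suffices to bound $\langle a\otimes b\rangle$. Take a Schmidt decomposition $\chi=\sum_i\sqrt{s_i}\,|i\rangle_{RE}|i\rangle_{BF}$ with all $s_i>0$. Then
$$\langle a\otimes b\rangle=\sum_{i,j}\sqrt{s_is_j}\,a_{ij}b_{ij}.$$

By informational completeness, there is a constant $\eta\in(0,1]$ such that the measurement $(1\pm\eta a)/2$ is a post-processing of $X$. Its outcomes are equally likely. They leave $BF$ in the states $\chi_{BF}\pm\eta\sum_{i,j}\sqrt{s_is_j}\,a_{ji}|i\rangle\langle j|$. Data processing and Lemma 3 give
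$$\sum_{i,j}m_{ij}|a_{ij}|^2\le CJ,\qquad m_{ij}\equiv s_is_j\,\frac{\log s_i-\log s_j}{s_i-s_j}.$$
The same bound holds for $b$. With $t_{ij}=|\log(s_i/s_j)|$, we have
$$m_{ij}=\min(s_i,s_j)\,\frac{t_{ij}}{1-e^{-t_{ij}}}\ge\min(s_i,s_j)\max(1,t_{ij}).$$

If $t_{ij}\le T$, then $\sqrt{s_is_j}\le e^{T/2}m_{ij}$. By the Cauchy–Schwarz inequality, these terms contribute at most $Ce^{T/2}J$ to $|\langle a\otimes b\rangle|$. The remaining terms contribute at most
$$\Big(\sum_{t_{ij}>T}\min(s_i,s_j)|a_{ij}|^2\Big)^{1/2}\Big(\sum_{i,j}(s_i+s_j)|b_{ij}|^2\Big)^{1/2}\le\sqrt{2CJ/T}.$$
Adding the two bounds proves the lemma. ∎

## References

[1] B. Schumacher, "Quantum coding," *Phys. Rev. A* 51, 2738 (1995).

[2] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.* 7, 142 (1959).

[3] H. Barnum, "Quantum rate-distortion coding," *Phys. Rev. A* 62, 042309 (2000).

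[4] N. Datta, M.-H. Hsieh, and M. M. Wilde, "Quantum rate distortion, reverse Shannon theorems, and source-channel separation," *IEEE Trans. Inf. Theory* 59, 615 (2013).

[5] B. M. Terhal, M. Horodecki, D. W. Leung, and D. P. DiVincenzo, "The entanglement of purification," *J. Math. Phys.* 43, 4286 (2002).

[6] Z. Baghali Khanian, K. Kuroiwa, and D. Leung, "Rate-distortion theory for mixed states," arXiv:2208.11698.

[7] J. Chen and A. Winter, "Non-additivity of the entanglement of purification (beyond reasonable doubt)," arXiv:1206.1307.

[8] A. Krohn-Grimberghe, "The entanglement of purification is not additive," arXiv:2609.29539.

[9] Z. Baghali Khanian and A.-R. Negari, "Entanglement of purification for Werner states: canonical purification and nonadditivity," arXiv:2610.03630.

[10] I. Devetak and T. Berger, "Quantum rate-distortion theory for memoryless sources," *IEEE Trans. Inf. Theory* 48, 1580 (2002).

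[11] M. M. Wilde, N. Datta, M.-H. Hsieh, and A. Winter, "Quantum rate distortion coding with auxiliary resources," *IEEE Trans. Inf. Theory* 59, 6755 (2013); arXiv:1212.5316.

[12] K. Fang, "Entanglement cost of quantum depolarization," arXiv:2610.00187.

[13] D.-D. Dong, X.-K. Song, L. Ye, G. Adesso, and D. Wang, "Entanglement cost of an arbitrary state of two qubits," arXiv:2611.40180.

[14] Y. Cao and J. Lu, "Tensorization of the strong data processing inequality for quantum chi-square divergences," arXiv:1904.06562.

[15] "Single-letter quantum capacity of low-noise channels," arXiv:2612.22841.

[16] "Quantum capacity of all low-noise channels: exact solution and high orders," arXiv:2612.20522.

[17] F. B. Weissler, "Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup," *J. Funct. Anal.* 32, 102 (1979).

[18] F. G. S. L. Brandão and A. W. Harrow, "Product-state approximations to quantum states," *Commun. Math. Phys.* 342, 47 (2016).

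[19] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, "On quantum Rényi entropies: a new generalization and some properties," *J. Math. Phys.* 54, 122203 (2013).

[20] L. Gao and C. Rouzé, "Complete entropic inequalities for quantum Markov chains," *Arch. Ration. Mech. Anal.* 245, 183 (2022).
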